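\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,float}
\usepackage{algorithm,algpseudocode}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newcommand{\eRL}{\epsilon_{\mathrm{RL}}}
\newcommand{\norm}[1]{\lVert #1\rVert}

\title{Quantum Apprenticeship Learning via the Parallelogram Law}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Apprenticeship learning asks for a policy that performs as well as an expert on an
unknown reward. Ambainis and Lim (2025) bounded the number of iterations of the
max-margin algorithm of Abbeel and Ng (ICML'04) when its policies are only nearly
optimal, and derived a quantum algorithm from it. We give a simpler proof of these
results. Convergence follows from the parallelogram law applied to two consecutive weight
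vectors. The argument uses no duality, projection or step size. It accepts approximate
weight vectors as they are, so no perturbation analysis is needed either. In the same
computational model, and after correcting a stopping test, we also recover the classical
and quantum per-iteration time bounds with smaller exponents, using one quantum
subroutine instead of four.
\end{abstract}

\section{Introduction}
Many tasks in machine learning are easier to demonstrate than to specify. Reinforcement
learning finds good behavior once a reward has been written down. Apprenticeship learning
starts instead from the behavior of an expert. The algorithm of \citet{AN04} reduces the
second problem to the first: it finds a reward on which the expert beats all policies
tried so far by the largest margin, optimizes that reward, and repeats.

Quantum computers can speed up the steps of this loop, but they return approximate
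answers. The analysis of the quantum algorithm of \citet{AL25} is therefore mostly
concerned with showing that the loop converges in the presence of errors. One may ask how
much work this really takes. We show that it is enough to look at the sum and the
difference of two consecutive weight vectors.

\subsection{Markov decision processes and apprenticeship learning}
Consider a Markov Decision Process (MDP) with $S$ states, $A$ actions, transition
probabilities $P$, initial distribution $\mathcal D$ and discount factor
$\gamma\in[0,1)$, and put $\Gamma=1/(1-\gamma)$. Each state-action pair has a feature
vector $\phi(s,a)\in[0,1]^k$, and these are the rows of a matrix $\Phi$. As in
\citet{AL25}, their Euclidean norms are at most $1$. The \emph{feature expectation} of a
policy $\pi$ is
\[
 \mu(\pi)=\mathbb E\Big[\sum_{h=0}^\infty\gamma^h\phi(s^{(h)},a^{(h)})
 \;\Big|\;s^{(0)}\sim\mathcal D,\ \pi\Big].
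\]
Under the reward $\Phi w$, the expected value of $\pi$ is $w\cdot\mu(\pi)$. A
\emph{mixture} picks the policy $\pi_j$ with probability $\lambda_j$ at time zero and
follows it, so its feature expectation is $\sum_j\lambda_j\mu(\pi_j)$. The goal is a
mixture whose feature expectation is close to $\mu_E=\mu(\pi_E)$, where $\pi_E$ is the
policy of the expert. Its value is then close to the expert's for all $\norm w\le1$.

A policy $\pi$ is \emph{$\xi$-optimal} if its value is within $\xi$ of the optimum at
every state. Comparing it with the expert and averaging over $\mathcal D$ gives
\begin{equation}\label{eq:expert}
 \pi\text{ is $\xi$-optimal for the reward }\Phi w
 \quad\Longrightarrow\quad w\cdot(\mu_E-\mu(\pi))\le\xi .
\end{equation}

\subsection{Our work}
Let $\epsilon\in(0,1)$ be the target error and let $\eRL\le\epsilon^2$ be the error of
the reinforcement learning subroutine. The main result of \citet{AL25} consists of an
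iteration bound (their Theorem~3) and a bound on the time of a quantum iteration (their
Theorem~17), with a classical counterpart (their Theorem~11). Table~\ref{tab} lists these
next to the bounds proved here, each of which implies the earlier one.

\begin{table}[ht]
\centering
\caption{Number of iterations and per-iteration time, with $\Gamma=1/(1-\gamma)$.}
\label{tab}
\smallskip
\renewcommand{\arraystretch}{1.7}
\begin{tabular}{@{}lll@{}}
\toprule
 & \citet{AL25} & This paper\\
\midrule
Iterations (Theorem~\ref{thm:main})
 & $O\big(\frac{k\Gamma^2}{\epsilon^2-\eRL}\log\frac{k\Gamma^2}{\epsilon^2}\big)$
 & $O\big(\frac{\Gamma^2}{\epsilon(\epsilon-\eRL)}\big)$\\
Classical time (Theorem~\ref{thm:classical})
 & $\tilde O\big(\frac{(k+SA)\Gamma^7}{\epsilon^6(\epsilon^2-\eRL)}\big)$
 & $\tilde O\big(\frac{k\Gamma^2}{\epsilon^2}+\frac{\Gamma^6}{\epsilon^6}
   +\frac{SA\,\Gamma^3}{\epsilon^2}\big)$\\
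Quantum time (Theorem~\ref{thm:quantum})
 & $\tilde O\big(\frac{(\sqrt k+S\sqrt A)\Gamma^{16}}
   {\epsilon^{24}(\epsilon^2-\eRL)^{1/2}}\big)$
 & $\tilde O\big(\frac{\Gamma^6}{\epsilon^6}
   +\frac{S\sqrt A\,\Gamma^7}{\epsilon^5}\big)$\\
\bottomrule
\end{tabular}
\end{table}

Our contribution is the proof of convergence, Lemma~\ref{lem:main}. Two consecutive
weight vectors disagree on the newest policy, so their difference is long. By the
parallelogram law their average is short. This average still has a good margin on all
older policies, and so, unless the margin has dropped, rescaling it would beat the
previous optimum.

The original proof instead follows a point in the convex hull of the feature
expectations. It estimates a shifted projection onto a line and checks that the result is
a convex combination (Lemma~2 there). For the approximate algorithms, it bounds the
distance from an approximate weight vector to the exact one (Lemma~5) and the effect on
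value functions (Lemma~10). It then appeals to a robust convergence argument communicated
privately by Abbeel and Ng. Lemma~\ref{lem:main} replaces all of these.

We prove the iteration bound for exactly the algorithm of their Theorem~3. We prove the
time bounds for the same max-margin loop, with two changes. First, its stopping test is
corrected, since the printed one may never be passed (Section~\ref{sec:alg2}). Second,
quantum multivariate mean estimation and the quantum Support Vector Machine (SVM) solver
are replaced by elementary routines, which we analyze in full, and the minimum finding
step disappears. The only algorithms we import are those that solve an MDP with a known
reward.

Section~\ref{sec:prelim} describes the model and earlier work. Section~\ref{sec:AL}
proves convergence. Sections~\ref{sec:approx} and~\ref{sec:quantum} treat the classical
approximate algorithm and the quantum algorithm, and Section~\ref{sec:conclusion}
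concludes.

\section{Preliminaries}\label{sec:prelim}
\subsection{Notations}
All norms are Euclidean. The symbol $\tilde O$ hides factors polylogarithmic in $S$, $A$,
$\Gamma$ and the reciprocals of the errors and failure probabilities. Given vectors
$x_0,x_1,\dots$ of norm at most $D$, define for $i\ge1$ the \emph{margin} of $w$ and the
\emph{maximum margin} by
\[
 f_i(w)=\min_{0\le j<i}w\cdot x_j,\qquad t_i=\max_{\norm w\le1}f_i(w).
\]
Thus $D\ge t_1\ge t_2\ge\dots\ge0$, and $f_i(w)\le t_i\norm w$ for every $w$.

\subsection{Computational model}
We work in the model of \citet{AL25}. Arithmetic on real numbers takes constant time, and
so does a call to any of the following oracles.
\begin{enumerate}
\item Samplers for the initial state, for a transition from a given pair $(s,a)$, and for
the action of a policy, including $\pi_E$, at a given state.
\item The memory holding $\Phi$. A classical call reads one entry. A call to the quantum
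oracle $\mathcal O_\Phi$ loads one row.
\item The reward oracle $\mathcal O_R$, which, given access to a vector $w$, returns
$w\cdot\phi(s,a)$ on input $(s,a)$. In the classical setting this is the access to
$R=\Phi w$ assumed in their Fact~7.
\end{enumerate}
A quantum algorithm may call these oracles and their inverses in superposition, and it
has a quantum random access memory (QRAM). It obtains a classical sample by measuring the
output of a sampler. Section~\ref{sec:AL} does not depend on the model.

\subsection{Related work}
In apprenticeship learning, \citet{AN04} proved the iteration bound for $\eRL=0$.
\citet{ZCKM20} recognized their projection variant as the method of \citet{FW56}, which
gives a shorter proof and already removes the logarithm. The Frank--Wolfe analysis
tolerates an inexact linear oracle \citep{Jag13,FG16} and extends to algorithms that
reoptimize over all past points \citep{LJ15}; see \citet{GJ09} for its use with margins.
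For exactly computed weight vectors, a bound like Theorem~\ref{thm:main} can be obtained
along these lines. That route first identifies the weight vector, by duality, with the
direction to a nearest point of a convex hull, and then analyzes a step from that point.
A vector that merely has a nearly maximal margin comes with no such point, which is why a
further argument is required for it. Other algorithms, based on averaging in the manner
of \citet{Bla56}, also have short analyses \citep{SS07}, but these do not concern the
max-margin iterates.

In online classification, \citet{LL02} proved that recomputing the maximum margin
classifier after each mistake obeys the mistake bound of the perceptron. Their argument
is the closest to ours, as it also compares consecutive weight vectors. It relies on each
of them being the exact shortest vector in a polyhedron. \citet{HKNS25} analyze a similar
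algorithm through dual certificates. Our use of the parallelogram law on two
near-optimizers is borrowed from the textbook proof of the Hilbert projection theorem.
Solving the resulting recurrence by taking reciprocals is standard in the Frank--Wolfe
literature.

In the quantum setting, \citet{AL25} combine minimum finding with the mean estimator of
\citet{CHJ22}, the SVM solver of \citet{LCW19}, which builds on \citet{CHW12}, and the
reinforcement learning algorithm of \citet{WSKKR21}. We keep only the last of these.

\section{Apprenticeship learning via inverse reinforcement learning}\label{sec:AL}
Algorithm~\ref{alg:exact} is the algorithm of \citet{AN04} with nearly optimal policies,
that is, Algorithm~1 of \citet{AL25}.

\begin{algorithm}[H]
\caption{Max-margin apprenticeship learning}\label{alg:exact}
\begin{algorithmic}[1]
\Require A policy $\pi_0$ and errors $\epsilon>\eRL\ge0$.
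\State Set $x_0=\mu_E-\mu(\pi_0)$.
\For{$i=1,2,\dots$}
\State Find $w_i$ with $\norm{w_i}\le1$ and $f_i(w_i)=t_i$.
\State If $t_i\le\epsilon$, stop and return $\pi_0,\dots,\pi_{i-1}$.
\State Find an $\eRL$-optimal policy $\pi_i$ for the reward $\Phi w_i$, and set
$x_i=\mu_E-\mu(\pi_i)$.
\EndFor
\end{algorithmic}
\end{algorithm}

The next lemma is the convergence proof for all three algorithms in this paper. The
parameter $\sigma$ is the error of the SVM solver, and it is zero for
Algorithm~\ref{alg:exact}.

\begin{lemma}[Decay of the margin]\label{lem:main}
Let $\tau>\eta\ge0$ and $0\le\sigma\le\tau(\tau-\eta)^2/(16D^2)$. Let
$x_0,\dots,x_{n-1}$ have norm at most $D$, and let $w_1,\dots,w_n$ have norm at most $1$
and satisfy
\[
 f_i(w_i)\ge t_i-\sigma\quad(1\le i\le n),\qquad
 w_i\cdot x_i\le\eta-\sigma\quad(1\le i<n).
\]
If $t_n\ge\tau$, then $n\le\dfrac{9D^2}{\tau(\tau-\eta)}$.
\end{lemma}

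\begin{proof}
Fix $i<n$. Test the sum of $w_i$ and $w_{i+1}$ on the old vectors, and their difference
on the new one:
\begin{align*}
 t_i\norm{w_{i+1}+w_i}&\ge f_i(w_{i+1}+w_i)\ge t_i+t_{i+1}-2\sigma,\\
 D\norm{w_{i+1}-w_i}&\ge(w_{i+1}-w_i)\cdot x_i\ge t_{i+1}-\eta>0.
\end{align*}
By the parallelogram law,
$\norm{w_{i+1}+w_i}\le\sqrt{4-\norm{w_{i+1}-w_i}^2}\le2-\frac14\norm{w_{i+1}-w_i}^2$.
Inserting the two bounds, and then using $t_i\ge t_{i+1}\ge\tau$ to absorb $\sigma$, we
get
\[
 t_i-t_{i+1}\ge\frac{t_i(t_{i+1}-\eta)^2}{4D^2}-2\sigma
 \ge\frac{t_i(t_{i+1}-\eta)^2}{8D^2}.
\]
So the numbers $a_i=t_i(t_i-\eta)\in(0,D^2]$ satisfy
$a_i-a_{i+1}\ge t_i(t_i-t_{i+1})\ge a_{i+1}^2/(8D^2)$, and
\[
 a_ia_{i+1}=a_{i+1}^2+a_{i+1}(a_i-a_{i+1})\le9D^2(a_i-a_{i+1}).
\]
Thus $1/a_i$ starts at $1/a_1\ge1/D^2$ and gains at least $1/(9D^2)$ in each step. Hence
$n/(9D^2)\le1/a_n\le1/(\tau(\tau-\eta))$.
\end{proof}

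\begin{theorem}[Convergence of Algorithm~\ref{alg:exact}]\label{thm:main}
Let $\epsilon>\eRL\ge0$. For arbitrary features in $[0,1]^k$, Algorithm~\ref{alg:exact}
stops after at most
\[
 1+\frac{9k}{(1-\gamma)^2\,\epsilon(\epsilon-\eRL)}
\]
iterations. For features of norm at most $1$, the factor $k$ may be replaced by $4$.
\end{theorem}

\begin{proof}
Feature expectations lie in $[0,\Gamma]^k$, so we may take $D=\sqrt k\,\Gamma$. For
features of norm at most $1$ we may take $D=2\Gamma$. By~\eqref{eq:expert},
$w_i\cdot x_i\le\eRL$. If iteration $n$ does not stop, then $t_n>\epsilon$, and
Lemma~\ref{lem:main} with $(\tau,\eta,\sigma)=(\epsilon,\eRL,0)$ bounds $n$.
\end{proof}

Since $\epsilon(\epsilon-\eRL)\ge\epsilon^2-\eRL$ for $\epsilon<1$, this gives Theorem~3
of \citet{AL25} on its whole range of parameters, without the logarithm.

The stopping test has its usual meaning. The shortest convex combination $p$ of
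$x_0,\dots,x_{i-1}$ satisfies $p\cdot x_j\ge\norm p^2$ for all $j<i$, so
$\norm p^2\le f_i(p)\le t_i\norm p$, that is,
\begin{equation}\label{eq:mixture}
 \norm p\le t_i .
\end{equation}
Hence a mixture of the returned policies has feature expectation within $\epsilon$ of
$\mu_E$.

\section{Approximate apprenticeship learning}\label{sec:approx}
We now implement each step approximately. We describe the subroutines first, and then
prove convergence and bound the running time.

\subsection{Classical subroutines}
The SVM problem can be solved by the perceptron that always adds the worst vector
\citep{KM87}. We include the analysis, a variant of that of \citet{Nov62}, for
completeness.

\begin{lemma}[SVM solver]\label{lem:svm}
Let $0<\sigma\le\tau\le D$. Given the Gram matrix of vectors $x_0,\dots,x_{i-1}$ of norm
at most $D$, one can find in time $\tilde O(iD^2/(\tau\sigma))$ the coefficients of
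either
\begin{enumerate}
\item[(a)] a convex combination of the $x_j$ of norm at most $\tau+\sigma$, or
\item[(b)] a linear combination $w$ of the $x_j$ with $\norm w=1$ and
$f_i(w)\ge\max\{\tau,\,t_i-\sigma\}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Choose an integer $T=\tilde O(D^2/(\tau\sigma))$ with
$2D+\frac{D^2}{2\tau}(1+\ln T)\le\sigma T$. Starting from $u_1=x_0$, build
$u_1,\dots,u_T$ as follows. If $\norm{u_r}\le r(\tau+\sigma)$, return $u_r/r$, which
satisfies~(a). Otherwise put $v_r=u_r/\norm{u_r}$ and $u_{r+1}=u_r+x_j$, where $j$
minimizes $v_r\cdot x_j$. Then
\[
 \norm{u_{r+1}}\le\sqrt{\norm{u_r}^2+2\norm{u_r}f_i(v_r)+D^2}
 \le\norm{u_r}+f_i(v_r)+\frac{D^2}{2r\tau}.
\]
If no $r\le T$ gives~(a), return the vector $w\in\{v_1,\dots,v_T\}$ of largest margin.
Summing over $r<T$ and using $f_i(w)\ge-D$ gives $\norm{u_T}/T\le f_i(w)+\sigma$. The
left side exceeds $\tau+\sigma$. It is also at least $t_i$, because a maximizer of $f_i$
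on the unit ball has inner product at least $Tt_i$ with $u_T$. This proves~(b). Each step
updates the coefficients of $u_r$, the products $u_r\cdot x_j$ and $\norm{u_r}^2$ in time
$O(i)$.
\end{proof}

Feature expectations are estimated by the familiar device of stopping at a geometric
time.

\begin{lemma}[Sampling feature expectations]\label{lem:sample}
Let $\xi,\delta\in(0,1)$ and $m=\lceil8\Gamma^2\xi^{-2}\ln(2/\delta)\rceil$. Given a
policy $\pi$, one can draw state-action pairs $z_1,\dots,z_m$ in time $\tilde O(m\Gamma)$
such that $\hat\mu(\pi)=\frac\Gamma m\sum_l\phi(z_l)$ is within $\xi$ of $\mu(\pi)$ with
probability at least $1-\delta$. In every case $\norm{\hat\mu(\pi)}\le\Gamma$.
\end{lemma}

\begin{proof}
For each $l$ independently, run $\pi$, stop at each time with probability $1-\gamma$, and
let $z_l$ be the last pair. Then $\Gamma\,\mathbb E\phi(z_l)=\mu(\pi)$, so the error
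$Y=\norm{\hat\mu(\pi)-\mu(\pi)}$ has
$\mathbb EY\le(\mathbb EY^2)^{1/2}\le\Gamma/\sqrt m\le\xi/2$. Changing one sample changes
$Y$ by at most $c=2\Gamma/m$. The bounded differences inequality
$\Pr[Y\ge\mathbb EY+y]\le e^{-2y^2/(mc^2)}$ of \citet{McD89} gives
$\Pr[Y\ge\xi]\le\delta/2$. Cutting every run off at time
$\lceil\Gamma\ln(2m/\delta)\rceil$ changes the samples with probability at most
$\delta/2$.
\end{proof}

For the reinforcement learning step we use a known algorithm.

\begin{fact}[\citealp{SWWYY18}]\label{fact:RL}
Let $\epsilon,\delta\in(0,1)$. Given constant-time access to rewards in $[0,1]$ and to
samples of transitions, a classical algorithm finds an $\epsilon$-optimal policy with
probability at least $1-\delta$ in time $\tilde O(SA\,\Gamma^3/\epsilon^2)$.
\end{fact}

Our rewards $R=\Phi w$ lie in $[-1,1]$, so we apply this fact, and Fact~\ref{fact:QRL}
below, to $(1+R)/2$ with error $\epsilon/2$.

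\subsection{Classical approximate apprenticeship learning algorithm}\label{sec:alg2}
Algorithms~2 and~3 of \citet{AL25} stop when the estimated feature expectation of a
\emph{single} policy is within $2\epsilon$ of the estimate for the expert. This need
never happen. Take $\gamma=0$, one state, two actions with features $(1,0)$ and $(0,1)$,
and an expert who tosses a fair coin. Both deterministic policies are at distance
$1/\sqrt2$ from the expert. If all the $\pi_i$ are deterministic and $\epsilon\le1/4$,
estimates with error $\epsilon/3$ never pass the test. We therefore test mixtures, as
Algorithm~\ref{alg:exact} does, and keep the final error $2\epsilon$.

Fix the parameters
\[
 D=2\Gamma,\qquad\tau=\frac{5\epsilon}3,\qquad\eta=\frac{4\epsilon}3,\qquad
 \sigma=\frac{\epsilon^3}{400\,\Gamma^2},\qquad
 N=\Big\lceil\frac{65\,\Gamma^2}{\epsilon^2}\Big\rceil .
\]
Then $\sigma\le\tau(\tau-\eta)^2/(16D^2)=5\epsilon^3/(1728\,\Gamma^2)$ and
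$\sigma\le\epsilon/12$. Up to a constant, $\sigma$ is the SVM error used in the running
time analysis of \citet{AL25}. We ask only for $\epsilon$-optimal policies, which covers
$\eRL$-optimal policies for every $\eRL\le\epsilon^2$.

\begin{algorithm}[H]
\caption{Approximate max-margin apprenticeship learning}\label{alg:approx}
\begin{algorithmic}[1]
\Require A policy $\pi_0$ and $\epsilon,\delta\in(0,1)$. Every estimate uses
Lemma~\ref{lem:sample} with $\xi=\epsilon/8$, and every randomized call has failure
probability $\delta/(3N)$.
\State Compute $\hat\mu_E=\hat\mu(\pi_E)$ and set $x_0=\hat\mu_E-\hat\mu(\pi_0)$.
\For{$i=1,\dots,N$}
\State Extend the Gram matrix to $x_0,\dots,x_{i-1}$ and apply Lemma~\ref{lem:svm}.
\State In case (a), stop and return the mixture of $\pi_0,\dots,\pi_{i-1}$ with these
coefficients.
\State In case (b), call the vector $w_i$ and find an $\epsilon$-optimal policy $\pi_i$
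for $\Phi w_i$ by Fact~\ref{fact:RL}.
\State Set $x_i=\hat\mu_E-\hat\mu(\pi_i)$.
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:classical}
Let $\epsilon,\delta\in(0,1)$. With probability at least $1-\delta$,
Algorithm~\ref{alg:approx} returns, within $N=O(\Gamma^2/\epsilon^2)$ iterations, a
mixture $\bar\pi$ with $\norm{\mu_E-\mu(\bar\pi)}\le2\epsilon$. The initialization and
each iteration take time
\[
 \tilde O\Big(\frac{k\Gamma^2}{\epsilon^2}+\frac{\Gamma^6}{\epsilon^6}
 +\frac{SA\,\Gamma^3}{\epsilon^2}\Big).
\]
\end{theorem}

\begin{proof}
There are at most $2N+2\le3N$ randomized calls, so all succeed with probability at least
$1-\delta$. Then each $x_j$ has norm at most $D$ and is within $\epsilon/4$ of
$\mu_E-\mu(\pi_j)$. By~\eqref{eq:expert},
\[
 w_i\cdot x_i\le\epsilon+\epsilon/4\le\eta-\sigma .
\]
If case~(b) occurred $N$ times, we would have $t_N\ge\tau$, and Lemma~\ref{lem:main}
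would give $N\le64.8\,\Gamma^2/\epsilon^2<N$. So case~(a) occurs, and the returned
mixture has error at most $\tau+\sigma+\epsilon/4\le2\epsilon$.

An estimate uses $m=\tilde O(N)$ samples and takes time $\tilde O(N(\Gamma+k))$.
Extending the Gram matrix and writing down $w_i$ take time $O(Nk)$. Lemma~\ref{lem:svm}
takes time $\tilde O(N^3)$, since $D^2/(\tau\sigma)=O(N^2)$. Adding the cost of
Fact~\ref{fact:RL} gives the bound.
\end{proof}

Convergence does not depend on our choice of subroutines. In particular, one may use any
SVM solver that returns only a vector $w_i$ in the unit ball with
$f_i(w_i)\ge t_i-\sigma$, like those in \citet{AL25}, and stop when $f_i(w_i)<\tau$.
Lemma~\ref{lem:main} applies unchanged, and at termination~\eqref{eq:mixture} shows that
a combination as in~(a) exists.

\section{Quantum algorithm}\label{sec:quantum}
It remains to speed up the reinforcement learning step and to avoid spending time $k$ on
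writing down vectors.

\subsection{Quantum subroutine}
\begin{fact}[\citealp{WSKKR21}, Theorem~7 and Section~1.2]\label{fact:QRL}
Let $\epsilon,\delta\in(0,1)$. Given a QRAM and constant-time quantum access to rewards
in $[0,1]$ and to transitions, a quantum algorithm finds an $\epsilon$-optimal policy
with probability at least $1-\delta$ in time $\tilde O(S\sqrt A\,\Gamma^3/\epsilon)$.
\end{fact}

\citet{AL25} quote this result with $\Gamma^{1.5}$, which is the exponent in the lower
bound of \citet{WSKKR21}; the exponent $3$ suffices here. \citet{Dor26} points out that
the maximum finding inside such algorithms must cope with superposed approximate values,
shows how to do this, and lowers the query complexity to
$\tilde O(S\sqrt A\,\Gamma^{2.5}/\epsilon)$.

\subsection{Quantum algorithm for apprenticeship learning}
Every vector in Algorithm~\ref{alg:approx} is a short linear combination of rows of
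$\Phi$, and it is used only through inner products. We can therefore store it implicitly,
as in kernel methods \citep{ABR64}.

\begin{algorithm}[H]
\caption{Quantum max-margin apprenticeship learning}\label{alg:quantum}
\begin{algorithmic}[1]
\Require A policy $\pi_0$ and $\epsilon,\delta\in(0,1)$.
\Statex Run Algorithm~\ref{alg:approx} with the following changes.
\State Store each vector $\sum_lc_l\phi(z_l)$ as the list of pairs $(c_l,z_l)$.
\State Compute $\phi(z)\cdot\phi(z')$ by loading $w=\phi(z)$ with $\mathcal O_\Phi$ and
calling $\mathcal O_R$ on $z'$. Compute all other inner products, including rewards, by
linearity.
\State Use Fact~\ref{fact:QRL} in place of Fact~\ref{fact:RL}.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:quantum}
Let $\epsilon,\delta\in(0,1)$. With probability at least $1-\delta$,
Algorithm~\ref{alg:quantum} returns, within $N=O(\Gamma^2/\epsilon^2)$ iterations, a
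mixture $\bar\pi$ with $\norm{\mu_E-\mu(\bar\pi)}\le2\epsilon$. The initialization and
each iteration take time
\[
 \tilde O\Big(\frac{\Gamma^6}{\epsilon^6}+\frac{S\sqrt A\,\Gamma^7}{\epsilon^5}\Big).
\]
For every $0\le\eRL<\epsilon^2$, this is
$\tilde O\Big(\frac{\sqrt k+S\sqrt A}
{(1-\gamma)^{16}\epsilon^{24}(\epsilon^2-\eRL)^{1/2}}\Big)$.
\end{theorem}

\begin{proof}
The subroutines have the same guarantees as before, so the first paragraph of the proof
of Theorem~\ref{thm:classical} gives correctness.

Sampling takes time $\tilde O(N\Gamma)$. Each $x_j$ is a list of $2m=\tilde O(N)$ rows,
so the at most $N$ new inner products in the Gram matrix take time $\tilde O(N^3)$, as
does Lemma~\ref{lem:svm}. The vector $w_i=\sum_lc_l\phi(z_l)$ is a list of
$\tilde O(N^2)$ rows. To evaluate $w_i\cdot\phi(s,a)$ in superposition over $(s,a)$, go
through the list, compute $\phi(z_l)\cdot\phi(s,a)$, add $c_l$ times the result to an
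accumulator, and uncompute. This takes time $\tilde O(N^2)$, so Fact~\ref{fact:QRL} runs
in time $\tilde O(N^2S\sqrt A\,\Gamma^3/\epsilon)$. Substituting
$N=O(\Gamma^2/\epsilon^2)$ gives the bound. The last claim holds because $\Gamma\ge1$,
$\epsilon<1$ and $\epsilon^2-\eRL<1$.
\end{proof}

\section{Conclusion}\label{sec:conclusion}
We have derived the convergence of max-margin apprenticeship learning from one
application of the parallelogram law. The same lemma handles errors in the policies, in
the feature expectations and in the weight vectors. The time bounds of \citet{AL25} then
follow by adding up the costs of sampling, a perceptron and an MDP solver.

The absence of $k$ from Theorem~\ref{thm:quantum} should not be read as a further quantum
speedup. It comes from the model, in which one call to the reward oracle evaluates an
inner product in dimension $k$. It would be interesting to find the best joint dependence
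on $k$, $S$ and $A$ when every entry of $\Phi$ that is read must be paid for.

\end{document}
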